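# Exact Conditions and Rates for the Universal Consistency of the Maximum Pseudolikelihood Estimator in Discrete Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum pseudolikelihood (MPL) estimator is known to be consistent in every correctly specified discrete model when the true distribution has finite pseudo-entropy. We determine exactly which distributions have this property, for any combination of marginal and conditional likelihoods. Almost sure consistency holds in every model if and only if the corresponding Shannon entropies and conditional entropies are finite. Consistency in probability holds in every model if and only if an explicit truncated entropy tends to zero, which is a strictly weaker requirement. The truncated entropy also gives the worst-case Hellinger risk over all correctly specified models, up to constants that depend on neither the distribution nor the sample size. Maximum likelihood estimation is included as a special case.

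## 1 Introduction

Let $X$ be a random vector in $\mathbb Z^q$ with probability mass function (PMF) $f_0$ and support $\mathbb X$, and let $X_1,X_2,\dots$ be independent copies of $X$. Suppose that $f_0$ is estimated by maximizing a likelihood-type criterion over a class $\mathcal F$ that contains it. Classical consistency theorems, such as those of Wald (1949) and Kiefer & Wolfowitz (1956), place conditions on $\mathcal F$. For discrete data, one can instead ask for conditions on $f_0$ alone that guarantee consistency whatever the class.

For the maximum likelihood (ML) estimator, finite entropy is such a condition; see Rao (1958) and Seo & Lindsay (2013). Some condition is needed, since Bahadur (1958) gave a discrete model in which the ML estimator is inconsistent.

We study the question for pseudolikelihood (PL) functions, which originate with Besag (1974); see also Lindsay (1988) and Varin et al. (2011). For $j\in[J]=\{1,\dots,J\}$, fix disjoint sets $A_j,B_j\subset[q]$ with $A_j\ne\emptyset$, and weights $w_j>0$. We normalize the weights so that $\sum_jw_j=1$, and put $w_*=\min_jw_j$. Write $x^A$ for the coordinates of $x$ in $A$, and $f^A$ for the corresponding marginal of a PMF $f$ on $\mathbb Z^q$. Set

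$$f^j(u|v)=f^{A_j\cup B_j}(u,v)/f^{B_j}(v),$$

with value zero if the denominator vanishes. When $B_j=\emptyset$, there is a single value of $v$, it has probability one, and $f^j$ is a marginal PMF. The log-PL function is

$$L_n(f)=\sum_{i=1}^n\sum_{j=1}^Jw_j\log f^j\big(X_i^{A_j}\,\big|\,X_i^{B_j}\big).$$

An MPL estimator $\tilde f_n$ over $\mathcal F$ is a function of the sample that maximizes $L_n$ over $\mathcal F$. The ML estimator corresponds to $J=1$ and $A_1=[q]$.

Nguyen (2017, Thm. 1) extended the theorem of Seo & Lindsay to this setting, proving almost sure consistency when a certain pseudo-entropy of $f_0$ is finite. That condition always holds on a finite support, but it can be restrictive on an infinite one. For Besag's PL function, it fails even for two independent Poisson variables. The theorem provides neither a converse nor a rate.

We obtain necessary and sufficient conditions for consistency in every class, both almost surely and in probability. We also give matching upper and lower bounds on the worst-case risk over classes, for each $f_0$ and each $n\ge2$. Sufficiency of the almost sure condition is a modest refinement of the arguments cited above. The main contributions are the converse, the characterization of consistency in probability, and the two-sided risk bound. To our knowledge, these are new even for ML estimation.

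Our upper bounds start from the classical comparison of $\tilde f_n$ with the empirical PMF, which Greenshtein & Ritov (2026) have recently used to study rates in discrete mixture models. Our counterexamples build on Bahadur's idea of competitors that place extra mass on rare observations. In the ML case with finite entropy, the mean of the deviance $D_n$ defined below is the absolute bias of the plug-in entropy estimator, for which see Antos & Kontoyiannis (2001), Paninski (2003), and Hashino & Tsukuda (2026). Lemma 2 can be viewed as a truncated, conditional analogue of Paninski's Jensen bound on that bias.

Section 2 contains the main result and its proof. Section 3 applies it to several examples.

## 2 Main Result

We call $\tilde f_n$ *strongly consistent* if $\tilde f_n^j(u|v)\to f_0^j(u|v)$ almost surely, for all $j$, all $u$, and all $v$ with $f_0^{B_j}(v)>0$. This is the notion used by Nguyen (2017). We call it *weakly consistent* if these limits hold in probability. The PMF $f_0$ is *strongly (weakly) universal* if every MPL estimator, over every class containing $f_0$, is strongly (weakly) consistent.

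Let $p_n$ be the empirical PMF, and let $h^2(f,g)=\frac12\sum_u(\sqrt{f(u)}-\sqrt{g(u)})^2$ be the squared Hellinger distance. For $f$ with $L_n(f)>-\infty$, define the loss

$$\Delta_n(f)=\sum_jw_j\sum_{v:\,p_n^{B_j}(v)>0}p_n^{B_j}(v)\,h^2\big(f^j(\cdot|v),f_0^j(\cdot|v)\big)\le1.$$

The worst-case risk is $R_n=\sup\mathbb E\,\Delta_n(\tilde f_n)$, where the supremum is over all classes of PMFs on $\mathbb Z^q$ that contain $f_0$ and all MPL estimators over them.

*Remark 1.* A marginal component contributes its ordinary squared Hellinger distance to $\Delta_n$. A conditional component is averaged over the observed conditioning values, as is usual in regression. In the ML case, $\Delta_n(f)=h^2(f,f_0)$.

A *cell* is a triple $z=(j,u,v)$ with $f_0^{A_j\cup B_j}(u,v)>0$. For such a cell, write

$$w_z=w_j,\qquad \pi_z=f_0^{B_j}(v),\qquad\theta_z=f_0^j(u|v).$$

Each $x\in\mathbb X$ determines the cells $z_j(x)=(j,x^{A_j},x^{B_j})$. Put

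$$y_n(z)=\log\left(1+\frac{1-\theta_z}{\theta_z\max\{1,n\pi_z\}}\right),\qquad Y_n(x)=\sum_jw_j\,y_n(z_j(x)).$$

Our two entropies are

$$\bar H=\mathbb E\,Y_1(X)=\sum_zw_z\pi_z\theta_z\log\frac1{\theta_z},\qquad H_n=\mathbb E\min\{n,Y_n(X)\}.\tag{1}$$

Thus $\bar H$ is the weighted sum of the Shannon conditional entropies of $X^{A_j}$ given $X^{B_j}$. Since $Y_n\downarrow0$ pointwise, dominated convergence shows that $\bar H<\infty$ implies $H_n\to0$.

For $z=(j,u,v)$, let $M_z$ count the $i\le n$ with $X_i^{B_j}=v$, and let $N_z$ count those with $z_j(X_i)=z$. We say that $z$ is *observed* if $N_z\ge1$. Let $\phi(a,b)=a\log(a/b)-a+b$, with $\phi(0,b)=b$. This function is nonnegative, and it increases in $a$ for $a\ge b$. For each $j$, both $N_z$ and $M_z\theta_z$ sum to $n$ over the cells of component $j$. The deviance can therefore be written as

$$D_n:=\frac{L_n(p_n)-L_n(f_0)}n=\frac1n\sum_zw_z\,\phi(N_z,M_z\theta_z)\ge0.\tag{2}$$

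We require five lemmas. The first relates $D_n$ to estimation, and the others determine its size. We write $I(\cdot)$ for an indicator and $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 1.** *Let $f$ be a PMF.*

*(i) If $L_n(f)\ge L_n(f_0)-n\varepsilon$, then $\Delta_n(f)\le2D_n+\varepsilon$.*

*(ii) If $f\ge e^{-\delta}p_n$ pointwise, then $L_n(f)\ge L_n(f_0)+n(D_n-\delta)$.*

*Proof.* Whenever $L_n(f)>-\infty$, we have

$$\frac{L_n(p_n)-L_n(f)}n=\sum_jw_j\sum_vp_n^{B_j}(v)\,\mathrm{KL}\big(p_n^j(\cdot|v)\,\|\,f^j(\cdot|v)\big).\tag{3}$$

The triangle inequality and $2h^2\le\mathrm{KL}$ give $h^2(g,g')\le\mathrm{KL}(p\|g)+\mathrm{KL}(p\|g')$ for any PMFs $p,g,g'$. Combining this with (3), for $f$ and for $f_0$, proves (i).

By the chain rule, the inner sum in (3) is at most $\mathrm{KL}(p_n^{A_j\cup B_j}\|f^{A_j\cup B_j})$. Under the hypothesis of (ii), this is at most $\delta$. □

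**Lemma 2.** *For $n\ge2$, $\mathbb E\min\{1/2,D_n\}\le H_n$.*

*Proof.* Let $Q_{ij}=N_z/(M_z\theta_z)$, where $z=z_j(X_i)$. Given $X_i$, we have $M_z-1\sim\mathrm{Bin}(n-1,\pi_z)$. Given also $M_z$, we have $N_z-1\sim\mathrm{Bin}(M_z-1,\theta_z)$. If $W\sim\mathrm{Bin}(k-1,r)$, then

$$\mathbb E(1+W)^{-1}=\frac{1-(1-r)^k}{kr}\le\frac1{\max\{1,kr\}}.$$

It follows that

$$\mathbb E[Q_{ij}|X_i]=1+\frac{1-\theta_z}{\theta_z}\mathbb E[M_z^{-1}|X_i]\le e^{y_n(z)},\qquad \mathbb E[Q_{ij}^{-1}|X_i,M_z]=1-(1-\theta_z)^{M_z}.\tag{4}$$

Write $nD_n=\sum_i\eta_i+\sum_i\zeta_i$, where

$$\eta_i=\sum_jw_j(\log Q_{ij}+Q_{ij}^{-1}-1),\qquad\zeta_i=\sum_jw_j(1-Q_{ij}^{-1}).$$

Each $\eta_i$ is nonnegative. Also $\sum_i\zeta_i\ge0$, because $\sum_iQ_{ij}^{-1}$ is the sum of $M_z\theta_z$ over the observed cells of component $j$, and so is at most $n$. Hence

$$\min\{n/2,nD_n\}\le\sum_i\big(\min\{n/2,\eta_i\}+\zeta_i\big).$$

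Let $a_i=\mathbb E[\eta_i|X_i]$ and $b_i=\mathbb E[\zeta_i|X_i]$. By (4) and Jensen's inequality, $0\le b_i\le1$ and $a_i+b_i\le Y_n(X_i)$. Given $X_i$, the mean of the $i$th summand above is therefore at most

$$\min\{n/2,a_i\}+b_i\le\min\{n,Y_n(X_i)\}.$$

Take expectations and divide by $n$. □

**Lemma 3.** *If $\bar H<\infty$, then $D_n\to0$ almost surely. If $\bar H=\infty$, then $\limsup_nD_n=\infty$ almost surely.*

*Proof.* The first claim follows from the Fatou argument of Seo & Lindsay (2013) and Nguyen (2017). We have

$$D_n=\frac1n\sum_{i=1}^nY_1(X_i)-\sum_{z:\,N_z\ge1}w_z\frac{N_z}n\log\frac{M_z}{N_z}.$$

Almost surely, the first term tends to $\bar H$, and each summand of the second tends to the corresponding summand in (1). These summands are nonnegative, so Fatou's lemma gives $\limsup_nD_n\le0$.

If $\bar H=\infty$, then for some $j$ the independent and identically distributed variables $Z_i=-\log\theta_{z_j(X_i)}$ have infinite mean. The second Borel–Cantelli lemma gives $\limsup_nZ_n/n=\infty$ almost surely. Let $z=z_j(X_n)$. If $Z_n\ge\log n$, then $M_z\theta_z\le n\theta_z\le1\le N_z$, and (2) gives

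$$nD_n\ge w_j\,\phi(1,M_z\theta_z)\ge w_j(Z_n-\log n-1).$$

The second claim follows. □

For the next two lemmas, fix $n$ and set

$$\mu_z=\theta_z\max\{1,n\pi_z\},\qquad\kappa_z=1+\log^+(1/\mu_z),\qquad\rho_z=\min\{1,n\pi_z\theta_z\}.$$

We use the Paley–Zygmund inequality in the form $\mathbb P(W>\mathbb EW/2)\ge(\mathbb EW)^2/(4\mathbb EW^2)$, for $W\ge0$ with $0<\mathbb EW^2<\infty$.

**Lemma 4.** *There is an absolute constant $c_1\in(0,1)$ such that, whenever $\theta_z\le1/2$, the event*

$$\mathcal E_z=\{N_z\ge1,\ \phi(N_z,M_z\theta_z)\ge c_1\kappa_z\}$$

*has probability at least $c_1\rho_z$.*

*Proof.* Let $N\sim\mathrm{Bin}(k,\theta)$, with $k\ge1$ and $0<\theta\le1/2$, and put $b=k\theta$. We first show that, for an absolute constant $c'>0$,

$$\mathbb P\big(N\ge1,\ \phi(N,b)\ge c'\{1+\log^+(1/b)\}\big)\ge c'\min\{1,b\}.\tag{5}$$

Suppose that $b\le1/2$. Then $\mathbb P(N\ge1)\ge1-e^{-b}\ge b/2$, and on this event $\phi(N,b)\ge\log(1/b)-1+b$. The ratio of the last expression to $1+\log(1/b)$ is continuous and positive on $(0,1/2]$, and tends to one at zero. This proves (5) in the first case.

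Suppose that $b>1/2$, and put $W=N-b$. Its variance satisfies $\sigma^2\ge b/2>1/4$, and $\mathbb EW^4\le3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $\mathbb E|W|\ge\sigma/\sqrt7$, so $\mathbb EW^+\ge\sigma/(2\sqrt7)$. Applying the Paley–Zygmund inequality to $W^+$, we obtain

$$\mathbb P(N\ge b+\sqrt b/15)\ge1/112.$$

Since $\phi(a,b)\ge(a-b)^2/(2a)$ for $a\ge b$, this event implies $N\ge1$ and $\phi(N,b)\ge\phi(b+\sqrt b/15,b)\ge1/500$. As $1+\log^+(1/b)\le2$, we again have (5).

Now put $m=\max\{1,n\pi_z\}$. Since $M_z\sim\mathrm{Bin}(n,\pi_z)$, the Paley–Zygmund and Markov inequalities give

$$\mathbb P(M_z>n\pi_z/2)\ge\tfrac18\min\{1,n\pi_z\},\qquad\mathbb P(M_z>16m)\le\tfrac1{16}\min\{1,n\pi_z\}.$$

As $M_z$ is an integer, it lies in $[m/2,16m]$ with probability at least $\min\{1,n\pi_z\}/16$. For such values, $b=M_z\theta_z$ lies in $[\mu_z/2,16\mu_z]$, and so

$$1+\log^+(1/b)\ge\kappa_z/4,\qquad\min\{1,b\}\ge\tfrac12\min\{1,\mu_z\}.$$

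Apply (5) conditionally on $M_z$, and note that $\min\{1,n\pi_z\}\min\{1,\mu_z\}=\rho_z$. □

The last lemma compares $D_n$ with a statistic that is monotone in the set of observed cells. Monotonicity will let us control which member of a class maximizes $L_n$.

**Lemma 5.** *There is an absolute constant $c_2>0$ with the following property. For each $n$, there are deterministic numbers $\gamma_z\ge0$ such that $\tau=\sum_z\gamma_zI(N_z\ge1)$ satisfies*

$$\mathbb E\big[\tau\,I(\tau\le\min\{1,D_n\})\big]\ge c_2w_*\min\{1,H_n\}.$$

*Proof.* Let $\mathcal Z_j$ be the set of cells of component $j$ with $\theta_z\le1/2$. Put

$$k_z=\min\{1,\kappa_z/n\},\qquad G_j=\sum_{z\in\mathcal Z_j}k_z\rho_z\le n,\qquad G=\sum_jw_j\min\{1,G_j\}.$$

We first compare $G$ with $H_n$. Since $y_n(z)\le\log(1+1/\mu_z)\le\min\{\kappa_z,1/\mu_z\}$, we have

$$\pi_z\theta_z\min\{n,y_n(z)\}\le k_z\rho_z.\tag{6}$$

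Indeed, if $n\pi_z\theta_z\le1$, the right side equals $\pi_z\theta_z\min\{n,\kappa_z\}$. Otherwise, it equals $1/n=\pi_z\theta_z/\mu_z$.

For each $(j,v)$, at most one cell $z$ has $\theta_z>1/2$. With $m=\max\{1,n\pi_z\}$, the left side of (6) for this cell is at most $\pi_z(1-\theta_z)/m$. The other cells with the same $(j,v)$ have total probability $\pi_z(1-\theta_z)$, and each has $y_n\ge\log(1+1/m)\ge1/(2m)$. Thus the left side of (6) for $z$ is at most twice its sum over those other cells.

Summing over cells gives $\mathbb E\min\{n,y_n(z_j(X))\}\le3G_j$. Hence $H_n\le3\sum_jG_j$, and

$$w_*\min\{1,H_n\}\le3G.\tag{7}$$

Next, define

$$T_j=\frac1{\max\{1,G_j\}}\sum_{z\in\mathcal Z_j}k_zI(N_z\ge1),\qquad T=\sum_jw_jT_j.$$

Define $S$ in the same way as $T$, with $I(\mathcal E_z)$ in place of $I(N_z\ge1)$. By (2), Lemma 4, and $\mathbb P(N_z\ge1)\le\rho_z$, we have

$$S\le T,\qquad D_n\ge c_1S,\qquad\mathbb ES\ge c_1G,\qquad\mathbb ET\le G.$$

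Distinct cells $z,z'$ of one component cannot be observed at the same index $i$. The probability that both are observed is therefore at most

$$\min\{\rho_z,\ \rho_{z'},\ n^2\pi_z\theta_z\pi_{z'}\theta_{z'}\}\le\rho_z\rho_{z'}.$$

Since $k_z\le1$, it follows that $\mathbb ET_j^2\le(G_j+G_j^2)/\max\{1,G_j\}^2\le2\min\{1,G_j\}$. By convexity, $\mathbb ET^2\le2G$.

Let $\mathcal E=\{S\ge c_1T/2,\ T\le8/c_1\}$. Then

$$\mathbb E[T\,I(\mathcal E)]\ge\mathbb E[S\,I(\mathcal E)]\ge\mathbb ES-\frac{c_1}2\mathbb ET-\frac{c_1}8\mathbb ET^2\ge\frac{c_1G}4.$$

Take $\tau=c_1^2T/8$. On $\mathcal E$, we have $\tau\le1$ and $\tau\le c_1S\le D_n$. By (7), the lemma holds with $c_2=c_1^3/96$. □

**Theorem 1.** *For every PL function and every PMF $f_0$ on $\mathbb Z^q$, the following statements hold.*

*(a) $f_0$ is strongly universal if and only if $\bar H<\infty$.*

*(b) $f_0$ is weakly universal if and only if $H_n\to0$.*

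*(c) There is an absolute constant $c>0$ such that, for every $n\ge2$,*

$$\frac{c\,w_*}{q}\min\{1,H_n\}\le R_n\le\min\{1,2H_n\}.$$

*If the condition in (a) or (b) fails, the corresponding inconsistency occurs in a countable, $\ell_1$-compact class in which $f_0$ is isolated. Each member $f$ of this class has support $\mathbb X$, with $\log(f/f_0)$ bounded on $\mathbb X$. Maximizers exist for every sample, and every choice of maximizers is inconsistent.*

*Proof.* We proceed in three steps.

*Step 1: upper bound and sufficiency.* An MPL estimator over a class containing $f_0$ satisfies $L_n(\tilde f_n)\ge L_n(f_0)$. By Lemma 1(i), $\Delta_n(\tilde f_n)\le\min\{1,2D_n\}$. Lemma 2 then gives

$$R_n\le\mathbb E\min\{1,2D_n\}\le2H_n,\tag{8}$$

which proves the upper bound in (c).

If $H_n\to0$, then $\Delta_n(\tilde f_n)\to0$ in probability. If $\bar H<\infty$, the convergence is almost sure by Lemma 3. Whenever $f_0^{B_j}(v)>0$, the weight $p_n^{B_j}(v)$ has a positive almost sure limit. Hence $\tilde f_n^j(\cdot|v)$ converges to $f_0^j(\cdot|v)$ in Hellinger distance, and so pointwise, in the respective mode. This proves sufficiency in (a) and (b).

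*Step 2: lower bound.* Fix $n$, and assume that $H_n>0$, as otherwise there is nothing to prove. For a sample $s\in\mathbb X^n$, let $p_s$ be its empirical PMF. By Lemma 5 and the countability of $\mathbb X^n$, there is a finite set $\mathcal S\subset\mathbb X^n$ on which $0<\tau\le\min\{1,D_n\}$, and for which

$$\mathbb E\big[\tau\,I((X_1,\dots,X_n)\in\mathcal S)\big]\ge\tfrac12c_2w_*\min\{1,H_n\}.\tag{9}$$

Put $\lambda_s=\tau(s)/(2q)\le1/2$. For an integer $\omega$, let $U_j$ be the set of vectors in $\mathbb Z^{A_j}$ with no coordinate equal to $\omega$. Choose $\omega$ so large that it appears in no sample of $\mathcal S$, and that

$$\sqrt{f_0^j(U_j^c|v)}\le\min_{s\in\mathcal S}\lambda_s/8\tag{10}$$

for each of the finitely many pairs $(j,v)$ occurring in samples of $\mathcal S$. This is possible because each of these conditional probabilities tends to zero as $\omega\to\infty$.

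For $s\in\mathcal S$, let $g_s$ be the PMF obtained by drawing from $p_s$ and then replacing each coordinate by $\omega$, independently, with probability $1-e^{-\lambda_s}$. Fix a strictly positive PMF $r$ on $\mathbb Z$. For $\varepsilon\in(0,1)$, let $\nu_\varepsilon$ be the $q$-fold product of $(1-\varepsilon)I(\cdot=\omega)+\varepsilon r$. Define

$$f_{s,\varepsilon}=(1-\varepsilon)g_s+\varepsilon\nu_\varepsilon,\qquad\mathcal F_\varepsilon=\{f_0\}\cup\{f_{s,\varepsilon}:s\in\mathcal S\}.$$

Let $(j,v)$ be one of the pairs in (10), and let $u\in U_j$. If $(j,v)$ occurs in $s$, then $g_s^j(u|v)=e^{-\lambda_s|A_j|}p_s^j(u|v)$. If it does not, then $g_s^{B_j}(v)=0$, so $f_{s,\varepsilon}^j(\cdot|v)=\nu_\varepsilon^{A_j}$, which gives mass at most $\varepsilon$ to $U_j$. In both cases,

$$\lim_{\varepsilon\to0}f_{s,\varepsilon}^j(u|v)=e^{-\lambda_s|A_j|}p_s^j(u|v),\qquad\limsup_{\varepsilon\to0}f_{s,\varepsilon}^j(U_j|v)\le e^{-\lambda_s}.\tag{11}$$

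Suppose that the data equal $s\in\mathcal S$, and let $t\in\mathcal S$. We draw three conclusions from (11).

First, $f_{s,\varepsilon}$ beats $f_0$ for small $\varepsilon$, because

$$\lim_{\varepsilon\to0}\frac{L_n(f_{s,\varepsilon})-L_n(f_0)}n=D_n-\lambda_s\sum_jw_j|A_j|\ge\tau(s)/2>0.$$

Second, if $\tau(t)<\tau(s)$, then some cell is observed in $s$ but not in $t$, since all $\gamma_z$ are nonnegative. The corresponding term of $L_n(f_{t,\varepsilon})$ tends to $-\infty$, and the other terms are nonpositive. Hence $L_n(f_{t,\varepsilon})\to-\infty$.

Third, we bound the loss of each competitor. Write $h^2(f,g)=1-\sum_u\sqrt{f(u)g(u)}$, and apply the Cauchy–Schwarz inequality separately on $U_j$ and $U_j^c$. For each $(j,v)$ occurring in $s$, (10) and (11) give

$$\liminf_{\varepsilon\to0}h^2\big(f_{t,\varepsilon}^j(\cdot|v),f_0^j(\cdot|v)\big)\ge1-e^{-\lambda_t/2}-\lambda_t/8\ge5\lambda_t/16.$$

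Thus $\Delta_n(f_{t,\varepsilon})\ge\lambda_t/4$ for small $\varepsilon$.

Since $\mathcal S$ is finite, one sufficiently small $\varepsilon$ serves for all $s$ and $t$. For this $\varepsilon$ and data $s\in\mathcal S$, every maximizer over the finite class $\mathcal F_\varepsilon$ has the form $f_{t,\varepsilon}$ with $\tau(t)\ge\tau(s)$. Its loss is therefore at least $\tau(s)/(8q)$. By (9), the lower bound in (c) holds with $c=c_2/16$.

*Step 3: necessity.* Suppose that the condition in (b) fails. By (8) and Step 2, $D_n$ does not tend to zero in probability. We may then choose $\delta>0$ with

$$\limsup_n\mathbb P(D_n>\delta)>0.\tag{12}$$

For the converse in (a), take any $\delta>0$. When $\bar H=\infty$, Lemma 3 gives

$$\mathbb P(D_n>\delta\text{ infinitely often})=1.\tag{13}$$

In either case $\bar H=\infty$, so there are $a\in\mathbb X$ and a cell $z=z_j(a)=(j,u,v)$ with $\theta_z<1$. Let $\alpha=e^{-\delta}$ and $g_0=\{f_0+I(\cdot=a)\}/2$. For a sample $s$ of any size, put

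$$f_s=\alpha p_s+(1-\alpha)g_0,\qquad g=\alpha f_0+(1-\alpha)g_0.$$

Each of these PMFs has support $\mathbb X$ and a bounded log-ratio to $f_0$. Since $g$ is a nontrivial mixture of $f_0$ and the point mass at $a$, we have $g^j(u|v)=\theta_z+2\eta$ for some $\eta>0$.

By the strong law and Scheffé's lemma, $\|p_n-f_0\|_1\to0$ almost surely. Choose increasing integers $n_k$ such that

$$\mathbb P\Big(\sup_{n\ge n_k}\|p_n-f_0\|_1>1/k\Big)\le2^{-k},$$

and set $\varepsilon_n=1/k$ for $n_k\le n<n_{k+1}$. For $n\ge n_1$, choose a finite subset of $\mathbb X^n$ with probability at least $1-2^{-n}$. Let $\mathcal S_n$ consist of its elements $s$ with $\|p_s-f_0\|_1\le\varepsilon_n$. By the Borel–Cantelli lemma, almost surely $(X_1,\dots,X_n)\in\mathcal S_n$ for all large $n$.

Define

$$\mathcal F=\{f_0,g\}\cup\{f_s:s\in\mathcal S_n,\ n\ge n_0\}.$$

Each $\mathcal S_n$ is finite, and $\|f_s-g\|_1\le\varepsilon_n$ for $s\in\mathcal S_n$. Hence $\mathcal F$ is countable and compact. For every sample from $\mathbb X$, the function $L_n$ is finite and continuous on $\mathcal F$, so it attains its maximum. Take $n_0\ge n_1$ so large that

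$$f^j(u|v)\ge\theta_z+\eta\quad\text{for all }f\in\mathcal F\setminus\{f_0\}.$$

In particular, $f_0$ is isolated.

If $n\ge n_0$, the data equal $s\in\mathcal S_n$, and $D_n>\delta$, then Lemma 1(ii) gives $L_n(f_s)>L_n(f_0)$. Every maximizer then satisfies $\tilde f_n^j(u|v)\ge\theta_z+\eta$. Thus (12) rules out weak consistency, and (13) rules out strong consistency. □

*Remark 2.* In our notation, the pseudo-entropy of Nguyen (2017) is $\sum_zw_z\theta_z\log(1/\theta_z)$. It omits the factors $\pi_z$ from (1), and so is at least $\bar H$. Theorem 1(a) therefore contains Nguyen's theorem. Since conditioning and marginalizing reduce entropy, $\bar H$ is also at most the Shannon entropy of $f_0$. Finite Shannon entropy thus suffices for every PL function.

*Remark 3.* The positive results do not require exact maximization. The upper bound in (c) applies to any estimator with $L_n(\tilde f_n)\ge L_n(f_0)$. By Lemma 1(i), consistency needs only $L_n(\tilde f_n)\ge L_n(f_0)-o(n)$. Sufficiency in (a) also holds for stationary ergodic data, because the ergodic theorem can replace the strong law in its proof.

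*Remark 4.* The negative results assert that an unfavourable class exists, and a particular class may behave better. The class in Step 3 does not depend on $n$. The class in Step 2 does, and its members may put mass outside $\mathbb X$. We do not claim that the factor $w_*/q$ is optimal.

## 3 Example Applications

**Example 1.** *(Boltzmann machines)* The inequality $\log(1+t)\le t$ gives

$$H_n\le n^{-1}\sum_zw_z(1-\theta_z).$$

Consider Besag's PL function, for which $J=q$, $A_j=\{j\}$, $B_j=[q]\setminus\{j\}$, and $w_j=1/q$. On $\mathbb X=\{0,1\}^q$, the sum above equals $2^{q-1}$, so $R_n\le2^q/n$. This supplies a rate for the fully visible and restricted Boltzmann machines treated by Nguyen (2017). The bound is uniform in the parameters and in the number of hidden units.

**Example 2.** *(Auto-Poisson model)* Following Besag (1974), let

$$f_0(x)\propto\exp\Big(\sum_ka_kx_k+\sum_{k<l}b_{kl}x_kx_l\Big)\Big/\prod_kx_k!,\qquad x\in\{0,1,\dots\}^q,$$

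where $q\ge2$ and $b_{kl}\le0$. If all $b_{kl}$ vanish, Nguyen's pseudo-entropy for Besag's PL function repeats a positive Poisson entropy infinitely often, and so is infinite.

Theorem 1 covers all of these models, under any PL function. Since $\pi_z\theta_z\ge f_0(x)$ for $z=z_j(x)$, we have

$$H_n\le\sum_xf_0(x)\log\Big(1+\frac1{nf_0(x)}\Big)\le\sum_x\min\Big\{\frac1n,\sqrt{\frac{f_0(x)}n}\Big\}.$$

Here $f_0(x)\le Ce^{-\|x\|_1}$ for some $C$. Splitting the sum at $\|x\|_1=4\log n$ gives $R_n=O((\log n)^q/n)$. The same tail bound shows that $f_0$ has finite Shannon entropy, so it is strongly universal.

**Example 3.** *(ML estimation with heavy tails)* In the ML case, put $Z=-\log f_0(X)$ and $\Lambda_n=\sum_x\min\{f_0(x),1/n\}$. Dominated convergence gives $\Lambda_n\to0$ for every $f_0$. Treating $nf_0(X)<1$ and $nf_0(X)\ge1$ separately, we find that

$$0\le Y_n(X)-(Z-\log n)^+\le\min\{1,1/(nf_0(X))\}.$$

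Consequently,

$$0\le H_n-\int_{\log n}^{n+\log n}\mathbb P(Z>y)\,dy\le\Lambda_n.\tag{14}$$

The ML estimator is thus weakly consistent in every class containing $f_0$ exactly when the integral in (14) tends to zero.

If $f_0(k)\asymp k^{-\beta}$ on the positive integers, with $\beta>1$, then both the integral and $\Lambda_n$ have order $n^{1/\beta-1}$. Hence $R_n\asymp n^{1/\beta-1}$.

If $f_0(k)\asymp k^{-1}(\log k)^{-\beta}$ for $k\ge2$, with $\beta>1$, then $\mathbb P(Z>y)\asymp y^{1-\beta}$ and $\Lambda_n=O((\log n)^{1-\beta})$. For $\beta\le2$, the integral tends to infinity, so $f_0$ is not weakly universal. For $\beta>2$, we obtain $R_n\asymp(\log n)^{2-\beta}$. In comparison, the empirical PMF satisfies

$$\mathbb Eh^2(p_n,f_0)\le\tfrac12\sum_x\min\{2f_0(x),1/n\}\le\Lambda_n.$$

Restricting the likelihood to a correctly specified class can therefore increase the risk by a factor of order $\log n$.

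**Example 4.** *(Weak but not strong universality)* We remain in the ML case. Let $m_0=1$ and $m_k=2^{m_{k-1}}$. Take disjoint blocks of integers with sizes $m_1,m_2,\dots$. Spread mass $b_k=C/(km_{k-1})$ uniformly over the $k$th block, where $C$ is a normalizing constant.

On the $k$th block, $Z$ equals $t_k=\log(m_k/b_k)\sim\log m_k$. Hence $b_kt_k\sim(C\log2)/k$, and $\bar H=\infty$.

Let $l=l(n)$ be the first index with $t_l>\log n$. Then $l\to\infty$. For large $n$, we have $m_l\ge\sqrt n$ and so $m_{l+1}\ge n$. The integral in (14) is at most

$$b_lt_l+b_{l+1}t_{l+1}+n\sum_{k\ge l+2}b_k=O(1/l).$$

Thus the ML estimator is consistent in probability in every class containing $f_0$, although the entropy is infinite. Nevertheless, in some compact class it fails to converge to $f_0$ on almost every sample path.

**Example 5.** *(Pseudolikelihood can succeed where likelihood fails)* Let $X=(K,K+V)$, where $\mathbb P(K=k)\propto k^{-1}(\log k)^{-2}$ for $k\ge2$, and $V$ is an independent Bernoulli$(1/2)$ variable. For ML estimation, the integral in (14) tends to infinity. Theorem 1 provides a compact class $\mathcal F$ of PMFs with support $\mathbb X$, with $f_0$ isolated, over which no ML estimator is weakly consistent.

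Now apply Besag's PL function to the same class. Given one coordinate, the other takes at most two values, so $\bar H\le\log2$. Every MPL estimator is therefore strongly consistent.

The support is the path $(2,2),(2,3),(3,3),(3,4),\dots$, in which successive points differ in one coordinate. The full conditionals fix the ratios of successive probabilities, and so determine each member of $\mathcal F$. By compactness, $\|\tilde f_n-f_0\|_1\to0$ almost surely. Since $f_0$ is isolated, the MPL estimator almost surely equals $f_0$ for all large $n$.

## References

Antos, A., & Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 19.

Bahadur, R. R. (1958). Examples of inconsistency of maximum likelihood estimates. *Sankhyā*, 20.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36.

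Greenshtein, E., & Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

Hashino, T., & Tsukuda, K. (2026). Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model. arXiv:2607.27721.

Kiefer, J., & Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemporary Mathematics*, 80.

Nguyen, H. D. (2017). Near universal consistency of the maximum pseudolikelihood estimator for discrete models. arXiv:1701.04172.

Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation*, 15.

Rao, C. R. (1958). Maximum likelihood estimation for the multinomial distribution with infinite number of cells. *Sankhyā*, 20.

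Seo, B., & Lindsay, B. G. (2013). Nearly universal consistency of maximum likelihood in discrete models. *Statistics & Probability Letters*, 83.

Varin, C., Reid, N., & Firth, D. (2011). An overview of composite likelihood methods. *Statistica Sinica*, 21.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20.
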